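# Optimal Sparse Matrix Dense Vector Multiplication at Every Density, over Commutative Semirings That Are Not Rings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the number of block transfers needed to compute $y=Ax$ for an $N\times N$ matrix $A$ with $kN$ nonzeros, on a machine with memory size $M$ and block size $B$, where $4B\le M\le N$. Programs are straight-line and may depend on the positions of the nonzeros. Over every commutative semiring that is not a ring, and for every $1\le k\le N$, the worst-case complexity is
$$\Theta\left(\frac{kN}{B}+\frac{kN\,\Lambda}{\log N+B\log(M/B)}\right).$$
Here $\Lambda=\log\frac{N}{\max\{k,M\}}$ for column major layout, and $\Lambda=\max\{0,\log\frac{N}{kM}\}$ if the layout is free. The tight bounds of Bender, Brodal, Fagerberg, Jacob and Vicari for these layouts require $k\le N^{1-\varepsilon}$, and they apply only to programs that are correct over all commutative semirings at once. For denser matrices we improve on their algorithms, by a factor of order $\sqrt{\log N}$ for some parameters.

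We also show that the leading constant is exactly $2$ when $M/B\to\infty$, $\log N=o(B\log(M/B))$ and $\Lambda/\log(M/B)\to\infty$. Finally, the condition on the semiring is necessary: over every commutative ring, the displayed bound can be beaten when $M=4B=\sqrt N$ and $k\le N^{1/3}$.

## 1 Introduction

Multiplying a sparse matrix by a dense vector (SpMV) is the inner loop of iterative solvers and of many graph algorithms. The number system depends on the application. A step of breadth-first search is an SpMV over the Boolean semiring, a round of Bellman–Ford is one over $(\min,+)$, and a step of a Markov chain is one over the nonnegative reals. Data movement tends to dominate the cost in each case. We measure it in the I/O-model of Aggarwal and Vitter [1], where memory holds $M$ numbers and one I/O transfers $B$ of them.

Let the matrix be $N\times N$ with at most $kN$ nonzeros, for an integer $1\le k\le N$. Throughout we assume $4B\le M\le N$, take logarithms to base two, and write
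$$h=kN,\qquad \beta=B\log\frac MB,\qquad D=\log N+\beta .$$
We consider two layouts of the matrix, and put
$$\Lambda=\log\frac{N}{\max\{k,M\}}\ \ \text{(column major)},\qquad \Lambda=\max\Big\{0,\log\frac N{kM}\Big\}\ \ \text{(free)}.$$

Bender, Brodal, Fagerberg, Jacob and Vicari [3, 4] showed that SpMV takes
$$\Theta\left(\min\left\{\frac hB+\frac{h\Lambda}{\beta},\ h\right\}\right) \tag{1}$$
I/Os, for $k\le N^{1-\varepsilon}$ in column major layout and for $k\le N^{1/3}$ in free layout. They remark that $1/3$ can be replaced by any fixed exponent below one if $N$ and $B$ are large enough. Greiner and Jacob extended these bounds to rectangular matrices, several vectors and parallel machines [8, 9], again for restricted densities.

The model of [3] also requires a program to be correct over *all* commutative semirings. This forces every useful intermediate result to be a variable, a coefficient, or a partial sum of one row. A program written for one particular semiring need not have this form. Over the Boolean semiring, for example, $x_1(x_1+x_2)=x_1$.

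The question whether Strassen-like ideas can help is raised in [3]. Recently Li, Li and Liu [13], building on a circuit of OpenAI [15], showed that XOR operations speed up external integer sorting when memory holds few blocks. The choice of number system can therefore matter.

**Results.** We remove the restriction on the density, and we characterize the commutative semirings over which the resulting bounds hold. In the first four items, $\mathbb S$ is any commutative semiring that is not a ring. Programs need only be correct over $\mathbb S$, and they may use arbitrary constants from $\mathbb S$.

- For both layouts and all $1\le k\le N$, the complexity of SpMV over $\mathbb S$ is
$$\Theta\left(\frac hB+\frac{h\Lambda}{D}\right), \tag{2}$$
with absolute constants (Theorem 13). This also settles both layouts in the model of [3], and it shows that (1) does not extend to all densities. For $M=4B$, $B\approx\sqrt{\log N}$ and $N/k\approx 2^{\sqrt{\log N}}$, expression (1) is $\Theta(h)$, while (2) is $\Theta(h/\sqrt{\log N})$.

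- Along every sequence of parameters with
$$M/B\to\infty,\qquad \log N=o(\beta),\qquad \Lambda/\log(M/B)\to\infty, \tag{3}$$
the complexity is $(2+o(1))\,h\Lambda/\beta$ (Theorem 13). The constants in the corresponding lower bounds of [3] are at most $1/16$ for column major layout, and $1/24$ for free layout. For permuting, the constant $2$ was known [1, 11].

- The lower bound in (2) remains valid if the program also chooses the order of the two vectors, provided $k\ge2$ in the case of free layout (Corollary 11). The corresponding result of [3] needs $k>21$.

- For $k\le N^{1-\varepsilon}$, the free-layout bound $\Omega(\varepsilon^2h\Lambda/D)$ holds even for a fixed $0/1$ matrix that is built into the program (Theorem 12). Thus arbitrary preprocessing of the matrix does not remove this term.

- Over every commutative ring, SpMV takes $O\big(\frac hB(\log_{M/B}M)^{1-\delta}(1+\log_M\frac Nk)\big)$ I/Os, for a small absolute constant $\delta>0$ (Theorem 6). For $M=4B=\sqrt N$ and $k\le N^{1/3}$, this beats (2) by a factor of order $\log^\delta N$.

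Consequently, *(2) holds for all parameters over a commutative semiring if and only if that semiring is not a ring.*

The last item adapts the method of [13, 15]. For sorting bit strings, [13] obtains every exponent $\delta<1/2$, which is far better than ours. What we add is a version with integer constants, so that it works in every ring.

**Map.** Section 2 defines the model and reduces the lower bounds to the Boolean semiring. Section 3 gives the algorithms. Section 4 proves a counting lemma and applies it to column major layout. Section 5 treats free layout and collects the results. Two self-contained lemmas are proved in Appendix A.

### 1.1 Roadmap of the Lower Bound

As in [1, 3], we show that a fast program yields a short description of its matrix. The description in [3] records the row or column of every intermediate result. Our intermediate results are arbitrary monotone functions, which belong to no particular row or column.

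We instead give each nonzero a path through the computation, found by comparing two test inputs. This is the monotone game of Karchmer and Wigderson [12]. The test inputs are in the spirit of the monotone lower bounds for matrix products and Boolean sums [14, 16]. They ensure that paths can meet only if their nonzeros share a row or a column.

The paths may still be long and overlap heavily. We therefore shorten them one at a time. For a nonzero in row $i$ and column $j$, we keep only the part between the last point already associated with $j$ and the next point already associated with $i$. The shortened paths have disjoint interiors, and together they still determine the matrix. Their description is compact enough to give the exact leading constant.

## 2 Model of Computation

Let $\mathbb S$ be a commutative semiring. It is a **ring** if $1$ has an additive inverse. The **Boolean semiring** is $\mathbb B=(\{0,1\},\vee,\wedge)$.

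The machine has $M$ memory cells and an unbounded disk of **tracks** with $B$ cells each. A cell holds an element of $\mathbb S$. A **program** is a fixed sequence of the following operations:

- **Computation**, which is free: set a memory cell to a constant of $\mathbb S$, to a copy of a memory cell, or to the sum or product of two memory cells.
- **Reads**, costing one I/O: copy a track into any $B$ memory cells.
- **Writes**, costing one I/O: copy any $B$ memory cells, in any order, to a track.

The **conformation** of a matrix is the set of positions $(i,j)$ at which it stores a coefficient $a_{ij}$. We call these positions **entries**. A conformation is **$k$-regular** if every column has exactly $k$ entries.

The vector $x$, the coefficients and the result $y$ occupy three disjoint contiguous areas of the disk, each starting at a track boundary. All cells without input are initially zero. In **column major layout** the coefficients are ordered by column, and within a column by row. In **free layout** the program chooses their order. The vectors are in index order unless we say otherwise.

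A program may depend on the conformation. It must compute $y_i=\sum_ja_{ij}x_j$ for all values in $\mathbb S$ of the variables and coefficients, including zero. The **complexity** is the maximum, over conformations with at most $h$ entries, of the least number of I/Os of such a program.

Changing the order of the cells within an input or output track costs nothing, since the reads and writes of that track can be adjusted.

**Lemma 1.** *Suppose $\mathbb S$ is not a ring. Every SpMV program over $\mathbb S$ yields an SpMV program over $\mathbb B$ with the same conformation, layout and I/Os.*

*Proof.* Lemma 14 provides a homomorphism $\varphi:\mathbb S\to\mathbb B$. Replace every constant $c$ by $\varphi(c)$, and run both programs on the same $0/1$ input. By induction, every value of the new program is the image under $\varphi$ of the corresponding old value. □

### 2.1 Discussion of the model

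A program in the sense of [3] is in particular correct over $\mathbb B$, so our lower bounds apply to it. The algorithms of Theorem 3 work over all commutative semirings. Hence (2) is also the complexity in the model of [3]. A read in that model erases the track, which changes the cost by at most a constant factor.

As in [3], the model is non-uniform: finding the program for a conformation is not charged. Programs do not branch on values.

For rings we prove only an upper bound. It gives no asymptotic gain when $M\ge B^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and we do not determine the complexity over rings.

## 3 Algorithms

The **direct algorithm** produces $y$ one track at a time. For each entry it reads the track of the coefficient and the track of the variable. It takes $O(h)$ I/Os in either layout.

We also need the sorting-based algorithms of [3], with their leading constant.

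**Lemma 2.** *Let $f=\lfloor M/B\rfloor-1$. In either layout, SpMV takes at most $\frac{2h}{B}\cdot\frac{\Lambda}{\log f}+O(h/B)$ I/Os.*

*Proof.* A run is a list of products $a_{ij}x_j$ ordered by row. With $O(h/B)$ I/Os we form $r$ runs that together contain every product once.

- In free layout, store each group of $M-2B$ columns by rows, and scan it while its variables are in memory. This gives $r=O(N/M)$.
- In column major layout, form the products in one scan. If $k\ge M$, use the $r=N$ columns as runs. Otherwise sort chunks of $\Theta(M)$ products in memory, giving $r=O(h/M)$.

In all cases $r=O(h/B)$ and $\log(r/k)\le\Lambda+O(1)$.

Merge $f$ runs at a time until at most $k$ remain. This takes at most $\Lambda/\log f+O(1)$ passes. A pass over $r'$ runs costs at most $2h/B+2r'$ I/Os, and the numbers $r'$ sum to $O(r)$. Finally, add each remaining run into $y$ by a scan, at total cost $O(h/B)$. □

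Our goal is the bound (2). If $\beta\ge\log N$, Lemma 2 gives it. So suppose $\beta<\log N$. Then $D=\Theta(\log N)$ and $B<\log N$.

If $B\le16$, or if $N$ is bounded by a constant, the direct algorithm takes $O(h/B)$ I/Os. Otherwise $M<BN^{1/B}\le N^{1/8}$. If in addition $k<N^{3/4}$, then $\Lambda\ge\frac18\log N$ in both layouts, and the direct algorithm again suffices. The remaining case is
$$\beta<\log N,\qquad k\ge N^{3/4}>M,\qquad N\text{ large}. \tag{4}$$

Here we use tables, in the manner of the Four Russians method [2]. Greiner and Jacob [8] used tables of tuples for very unbalanced matrices. We make the table small by confining each tuple to a short window.

Given $q$ with $N^{-1/4}\le q\le1$, put
$$t=\min\left\{B,\ \left\lfloor\frac{\log N}{2\log(2e/q)}\right\rfloor\right\}\ge1 .$$
Cut $\{1,\dots,N\}$ into windows of length $w=\lceil t/q\rceil$, the last possibly shorter. A **tuple** is a nonempty set of at most $t$ indices from one window.

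A window contains at most $(ew/t)^t\le(2e/q)^t\le\sqrt N$ tuples, so there are at most $N^{3/2}$ tuples. Spending $O(B)$ I/Os on every tuple thus costs $O(N^{3/2}\log N)$, which is $O(h/B)$ by (4).

There are at most $2qN/t$ windows. Hence any increasing list of $n$ indices can be cut into at most $(n+2qN)/t$ consecutive tuples. Finally, since $B<\log N$,
$$\frac ht=O\left(\frac hB+\frac{h\log(1/q)}{\log N}\right). \tag{5}$$

### 3.1 Column Major Layout

Take $q=k/N$. Reserve one accumulator track for every tuple of rows, with one cell for each of its rows.

Scan the coefficients and $x$ together, cutting the row indices of each column into consecutive tuples. For each such tuple, read its accumulator, add the products to the corresponding cells, and write the accumulator back. Three tracks of memory suffice. The number of updates is at most $(h+2qN^2)/t=3h/t$.

At the end, add every accumulator into $y$, using $O(B)$ I/Os for each. By (4) we have $\log(1/q)=\Lambda$, so (5) gives the bound (2).

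### 3.2 Free Layout of the Matrix

Take $q=\min\{1,kB/N\}$. For every tuple of columns, build a table track containing its variables, using $O(B)$ I/Os.

Cut the matrix into at most $2N/B$ strips of at most $B$ rows, one for each track of $y$. Store the coefficients strip by strip, and by columns within a strip. To process a strip, keep its results in memory and cut its nonempty columns into consecutive tuples. For each tuple, read its table track and continue the scan of the coefficients.

The number of table reads is at most $(h+4qN^2/B)/t\le5h/t$. Moreover $\log(1/q)\le\Lambda+\log(M/B)$, and $h\log(M/B)/\log N<h/B$ by (4). So (5) again gives (2).

This proves the following theorem, whose second part is immediate from Lemma 2.

**Theorem 3.** *Over every commutative semiring, in both layouts and for all $1\le k\le N$, SpMV takes $O(h/B+h\Lambda/D)$ I/Os. Under (3), it takes at most $(2+o(1))h\Lambda/\beta$ I/Os.*

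### 3.3 An Algorithm for Rings

We first speed up permuting. The idea of labelling a linear circuit with matrices that describe storage orders, and of using the circuit recursively, is taken from [13, 15]. We carry it out over $\mathbb Z[1/2]$ and over $\mathbb Z[1/3]$, and then combine the two programs.

Fix $p\in\{2,3\}$ and let $R_p=\mathbb Z[1/p]$. A program is **linear** over a ring if it only copies values and forms linear combinations with constants from that ring.

An **$r$-shift** acts on $p^r$ tracks indexed by $a\in\mathbb F_p^r$. It is given by an arbitrary function $g:\{1,\dots,B\}\to\mathbb F_p^r$, and it moves cell $z$ of track $a$ to cell $z$ of track $a+g(z)$. Let $T(r)$ be the worst-case number of I/Os per track needed for an $r'$-shift with $r'\le r$, using programs linear over $R_p$.

Shifts compose by adding their functions. If $g$ takes its values in a subspace of dimension $r'$, the shift acts on each coset separately and costs at most $T(r')$ per track. Also, $T(r)\le2$ whenever $p^r\le M/B$. In particular $T(1)\le2$, and hence $T(r)\le2r$ for $r\ge1$.

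A **labelled computation** works on registers. Each register has a value in $R_p$ and a label in $\mathbb F_p^{n\times n}$. The following steps are free:

- creating a zero register with any label, or discarding a register;
- multiplying a register by a constant;
- adding a multiple of one register to another register *with the same label*.

A **move** changes a label from $G$ to $G'$ and costs $\operatorname{rank}(G'-G)$.

The computation **transports $Q$ values** if it starts with $Q$ registers holding arbitrary values, ends with $Q$ registers holding the same values, and for each value the final label minus the initial label is invertible. Moving the values separately would cost $Qn$. Lemma 15 gives constants $Q$ and $n$, and a computation that costs at most $Qn-1$.

**Lemma 4.** *There is an absolute constant $0<\delta<1$ such that $T(r)=O\big((1+r/\log(M/B))^{1-\delta}\big)$ for both values of $p$.*

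*Proof.* Suppose first that we must apply the same $nt$-shift $g$ to $Q$ arrays of $p^{nt}$ tracks each. We simulate the computation of Lemma 15, with a function $u(a,z)$ in place of each register value.

For a label $G$, put $\hat G=G\otimes I_t$. A register with label $G$ is stored with $u(a,z)$ in cell $z$ of track $a+\hat Gg(z)$. Given the initial labels, this rule defines the initial functions from the input arrays.

Each free step is a scan. A move from $G$ to $G'$ is the shift $(\hat G'-\hat G)g$. Write $G'-G$ as a sum of $\operatorname{rank}(G'-G)$ matrices of rank one. Each summand gives a shift with values in a subspace of dimension $t$. The simulation therefore takes $((Qn-1)T(t)+O(1))p^{nt}$ I/Os.

At the end, each array has been shifted by $\hat\Delta g$, for a known invertible matrix $\Delta$ that depends on the array. Renaming its tracks by $\hat\Delta$ beforehand, and by $\hat\Delta^{-1}$ afterwards, turns this into the shift $g$.

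Now choose a constant $c_0$ with $\theta=(1+Qp^{-c_0})(n-1/Q)<n$. For $r\ge c_0+n$, write $r=nt+c$ with $c_0\le c<c_0+n$. An $r$-shift is the composition of a shift in the last $c$ coordinates and a shift in the first $nt$ coordinates. The former costs $O(1)$ per track. The latter applies one $nt$-shift to $p^c$ arrays, which we process in $\lceil p^c/Q\rceil$ groups, padding the last with zero arrays. Hence
$$T(r)\le\theta\,T(\lfloor r/n\rfloor)+O(1).$$
For smaller $r$ this inequality holds trivially.

The recursion stops once $r\le\lfloor\log_p(M/B)\rfloor$, and this threshold is $\Theta(\log(M/B))$. Since $1<\theta<n$, the claim follows with $1-\delta$ equal to the larger of the two values of $\log_n\theta$. □

**Lemma 5.** *For $u\ge B\ge3$, every permutation of $u$ numbers has a program that is linear over $\mathbb Z$ and takes $O\big(\frac uB\log_Bu\cdot(\log_{M/B}M)^{1-\delta}\big)$ I/Os.*

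*Proof.* We first work over $R_p$, using the classical edge-colouring argument for Clos networks. Let $b=p^m$ be the largest power of $p$ not exceeding $B$. Repack and pad the data into $p^r=O(u/B)$ tracks with $b$ numbers each. If $r=0$, permute in memory. Otherwise put $r_1=\min\{r,m\}$.

The numbers form a $b$-regular bipartite multigraph between source tracks and destination tracks. Colour its edges properly with $b$ colours, and divide the colours into $p^{r_1}$ equal classes indexed by $\mathbb F_p^{r_1}$.

Divide the source tracks into groups of $p^{r_1}$, each indexed by $\mathbb F_p^{r_1}$. Let $g$ take every value in $\mathbb F_p^{r_1}$ equally often on the $b$ used positions. In track $a$, put the numbers of class $a'$ into the positions with $g=a'-a$. One $r_1$-shift per group then leaves only numbers of class $a'$ in track $a'$.

The same construction, reversed, works on the destination side. In between, each class is permuted recursively on $p^{r-r_1}$ tracks. There are $\lceil r/m\rceil=O(\log_Bu)$ levels. By Lemma 4, each costs $O((\log_{M/B}M)^{1-\delta})$ I/Os per track.

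Next we remove the denominators. Store each intermediate value multiplied by a power of $p$ fixed in the program. Choose these powers in order of computation, each large enough to make the coefficients of its operation integers. After a final scaling we have an integer program that outputs $p^{e_p}$ times the permuted input, for some $e_p\ge0$.

Run this program for $p=2$ and for $p=3$. Then combine the two outputs in one scan, using integers $c_2,c_3$ with $c_22^{e_2}+c_33^{e_3}=1$. □

The correctness of this program is an identity between integer matrices, so it holds over every ring.

**Theorem 6.** *Over every commutative ring, SpMV in column major layout, and hence in free layout, takes*
$$O\left(\frac hB\,(\log_{M/B}M)^{1-\delta}\Big(1+\log_M\frac Nk\Big)\right)\ \text{I/Os}.$$

*Proof.* If $M\ge B^2$, then $\log(M/B)\ge\frac12\log M$, and Lemma 2 suffices. So let $M<B^2$, which implies $B>4$.

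Form all products in one scan. Put $w=\lceil N/k\rceil$, and cut the columns into at most $k$ groups of at most $w$ consecutive columns. List the entries of each group in row order, and cut this list into batches of $wB$ entries, the last possibly smaller.

A batch meets each column in a contiguous piece, so it lies in at most $3w$ tracks. If its group has $n'$ entries, it also lies in at most $n'/B+2$ tracks. Summed over all batches, the number of tracks is therefore $O(h/B+k)=O(h/B)$.

For each batch, apply Lemma 5 to a copy of its tracks to bring the batch into row order. Here $u\le3wB$, so $\log_Bu=O(1+\log_M(N/k))$. Finally, add the batches of each group into $y$ during one scan of $y$. These scans cost $O(h/B)$ in total. □

## 4 A Lower Bound

From now on $\mathbb S$ is not a ring, so by Lemma 1 we may work over $\mathbb B$. Let $\ell$ be a number of I/Os that suffices for every $k$-regular conformation under consideration, and pad all programs to exactly $\ell$ I/Os.

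The output depends on every coefficient, so all coefficients must be read. This is the **scanning bound** $\ell\ge h/B$.

We assume $\ell\le2h$. Since $\Lambda\le\log N$, all the lower bounds below are immediate otherwise.

### 4.1 Counting Routable Sets

We turn a program into a network by cutting it into phases, a standard device [6, 10]. A **phase** consists of $\lceil M/B\rceil$ consecutive I/Os and the computation around them. The last phase may be shorter. The network has the following **wires**:

- A **source** for every input cell and a **sink** for every output cell.
- A **track bundle** of $B$ wires for every write whose result is read in a later phase. There are at most $\ell/2$ of these, because each has its own write and its own read.
- A **memory bundle** of $M$ wires for every boundary between phases. There are at most $\ell B/M$ of these.

The wires in bundles are called **inner**. Their number is at most $3\ell B/2$.

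The **in-wires** of a phase are the preceding memory bundle, together with the sources and the earlier track bundles that the phase reads. There are at most $3M$ of them. The **out-wires** of a phase are the bundles it creates, together with the sinks whose track it writes for the last time. Every wire is an out-wire of at most one phase.

The value of an out-wire is a monotone Boolean function of the in-wires of its phase. This is the only property of the computation that we use.

A **path** is a sequence of wires $w_0,\dots,w_r$ from a source to a sink, such that $w_{t-1}$ is an in-wire and $w_t$ an out-wire of a common phase for every $t\ge1$. For two inputs $v,u$ of the program, a wire **separates** $(v,u)$ if its value is $1$ on $v$ and $0$ on $u$.

**Lemma 7.** *If a sink separates $(v,u)$, then it is the end of a path all of whose wires separate $(v,u)$.*

*Proof.* The sink is not constantly zero, so it is an out-wire of some phase. Suppose no in-wire of that phase separates $(v,u)$. Then the in-wire values on $v$ are coordinatewise at most those on $u$, and by monotonicity no out-wire separates $(v,u)$, a contradiction. So some in-wire separates $(v,u)$. It is a source or an out-wire of an earlier phase, and we repeat the argument until we reach a source. □

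Consider a set $E$ of $h$ pairs, each consisting of an input cell and an output cell. Call a family of pairs **independent** if no two of them share a cell. We say that $E$ is **$s$-routable** if the network of some program with $\ell$ I/Os contains one path for each pair of $E$, joining its two cells, such that no wire lies on the paths of $s+1$ independent pairs.

**Lemma 8.** *There is an absolute constant $c$ such that, for $s\ge1$ and $\ell\le2h$, the number of $s$-routable sets is at most*
$$M^h\cdot2^{\,s\ell\beta/2\,+\,c\ell(\log N+s^2B)} .$$

*Proof.* Fix an $s$-routable set $E$, together with its program and its paths. We shorten the paths and then encode them.

*Shortening.* We place **tokens** on wires. Initially every source has one token, whose **origin** is that source. Every sink has one token, whose **target** is that sink. All further tokens will lie on inner wires and have both an origin and a target.

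Process the pairs of $E$ in any order. Let $w_0,\dots,w_r$ be the path of the current pair.

- Let $a$ be the last index such that $w_a$ carries a token $\tau_a$ with origin $w_0$. It exists, and $a<r$ because sink tokens have no origin.
- Let $b$ be the first index after $a$ such that $w_b$ carries a token $\tau_b$ with target $w_r$.
- For $a<t<b$, put a new token $\tau_t$ with origin $w_0$ and target $w_r$ on $w_t$. Its **parent** is $\tau_{t-1}$ and its **successor** is $\tau_{t+1}$.
- Call $(\tau_{b-1},\tau_b)$ the **link** of the current pair.

By the choice of $a$ and $b$, a new token is never placed on a wire that already has a token with the same origin or the same target. The tokens on an inner wire thus come from independent pairs whose paths use that wire. So every wire carries at most $s$ tokens.

Following parents from a token leads to its origin, and following successors leads to its target. Each pair of $E$ consists of the origin of the first token of its link and the target of the second. Hence the $h$ links are distinct, and the parents, successors and links determine $E$.

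*Encoding.* We record three things.

(i) *The type and track address of every I/O.* After renaming scratch tracks, there are at most $h+2N+\ell\le5N^2$ addresses. This part has at most $(10N^2)^\ell$ possibilities. It determines the sources, bundles and sinks that enter or leave each phase.

(ii) *The parents.* We go through the bundles in order of creation and number the tokens of each. We do not record which wire of a bundle carries a token. Source and sink tokens are identified by their cells.

When we reach a bundle, the at most $3sM$ tokens on the in-wires of its phase are already numbered. We record the multiset of the parents of its tokens. We then number these tokens in the order of their parents, breaking ties arbitrarily. The multiset tells the decoder how many tokens the bundle has and which parent each of them has.

For a track bundle there are at most
$$\binom{3sM+sB}{sB}\le(4eM/B)^{sB}$$
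multisets, and for a memory bundle at most $\binom{4sM}{sM}\le2^{4sM}$. For each inner token we also record one bit, saying whether it is the successor of its parent. Altogether this part has at most $2^{s\ell\beta/2+O(s\ell B)}$ possibilities.

(iii) *The links.* At most $\ell B$ sinks are ever written, so out-wires carry at most $3s\ell B$ tokens in total. Once the second token of a link is chosen, its phase is known, and there are at most $3sM$ choices for the first token. With each link we record one bit, saying whether the second token is the successor of the first.

The number of sets of $h$ such marked links is at most
$$\frac{(18s^2\ell BM)^h}{h!}\le M^he^{18s^2\ell B}.$$

The successor of an inner token is either one of its children or the second token of a link starting at it. So the recorded bits determine all successors, and the record determines $E$. Multiplying the three counts proves the lemma. □

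### 4.2 Column Major Layout

Fix a $k$-regular conformation and its program, and set all variables $x_j$ to $1$. For an entry $(i,j)$ define two inputs:

- In $v_{ij}$, the coefficient $a_{ij}$ is $1$ and all other coefficients are $0$.
- In $u_{ij}$, the coefficients of row $i$ are $0$ and all other coefficients are $1$.

The sink $y_i$ separates $(v_{ij},u_{ij})$, and the only source that does so is $a_{ij}$. Lemma 7 gives a separating path from $a_{ij}$ to $y_i$.

If $i\ne i'$, then $v_{ij}\le u_{i'j'}$, so no wire is $1$ on $v_{ij}$ and $0$ on $u_{i'j'}$. Paths of different rows are therefore disjoint. Hence the set of pairs (cell of $a_{ij}$, cell of $y_i$) is $1$-routable.

Each conformation gives many such sets. Column boundaries and track boundaries cut the coefficient area into at most $N+h/B\le2h/\min\{k,B\}$ pieces. Let their lengths be $n_1,n_2,\dots$. Reordering the coefficients inside the pieces costs no I/O. By convexity, the number of reorderings is
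$$\prod_t n_t!\ \ge\ \prod_t(n_t/e)^{n_t}\ \ge\ \left(\frac{\min\{k,B\}}{2e}\right)^h .$$

The resulting sets of pairs are all different. Indeed, the cells of each column are fixed by regularity, so the set of pairs determines both the conformation and the reordering.

There are $\binom Nk^N\ge(N/k)^h$ regular conformations, and
$$\frac{N\min\{k,B\}}{kM}=\frac{N}{\max\{k,B\}}\cdot\frac BM\ \ge\ 2^\Lambda\cdot\frac BM .$$
Lemma 8 with $s=1$ now gives
$$h\Lambda\le\frac{\ell\beta}2+c\ell(\log N+B)+h\log\frac{2eM}{B}. \tag{6}$$

By the scanning bound, the last term is $O(\ell\beta)$, so the right side is $O(\ell D)$. Under (3), the middle term is $o(\ell\beta)$ and the last term is $o(h\Lambda)$. We have proved the following.

**Theorem 9.** *Let $\mathbb S$ be a commutative semiring that is not a ring, and let $1\le k\le N$. In column major layout, some $k$-regular conformation needs $\Omega(h/B+h\Lambda/D)$ I/Os over $\mathbb S$. Under (3), some $k$-regular conformation needs $(2-o(1))h\Lambda/\beta$ I/Os.*

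## 5 Lower Bound: Free Layout

In free layout the positions of the coefficients are under the program's control, so our paths must start at the variables. For an entry $(i,j)$ we now use the following two inputs:

- In $v_{ij}$, we set $a_{ij}=x_j=1$ and everything else to $0$.
- In $u_{ij}$, we set $x_j=0$, set all coefficients of row $i$ other than $a_{ij}$ to $0$, and set everything else to $1$.

**Theorem 10.** *Let $\mathbb S$ be a commutative semiring that is not a ring, and let $1\le k\le N$. In free layout, some $k$-regular conformation needs $\Omega(h/B+h\Lambda/D)$ I/Os over $\mathbb S$. Under (3), some $k$-regular conformation needs $(2-o(1))h\Lambda/\beta$ I/Os.*

*Proof.* The sink $y_i$ separates $(v_{ij},u_{ij})$. Since $a_{ij}=1$ in both inputs, the only separating source is $x_j$. Lemma 7 gives a separating path from $x_j$ to $y_i$.

If $i\ne i'$ and $j\ne j'$, then $v_{ij}\le u_{i'j'}$. A wire common to the two paths would be $1$ on the smaller input and $0$ on the larger, which is impossible. So the set of pairs (cell of $x_j$, cell of $y_i$), taken over all entries, is $1$-routable.

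This set determines the conformation, and there are at least $(N/k)^h$ regular conformations. Lemma 8 gives
$$h\Lambda\le\frac{\ell\beta}{2}+c\ell(\log N+B). \tag{7}$$
The right side is always $O(\ell D)$, and under (3) it is $(\frac12+o(1))\ell\beta$. The scanning bound supplies the term $h/B$. □

**Corollary 11.** *The bound $\Omega(h/B+h\Lambda/D)$ of Theorems 9 and 10 remains valid if the program chooses the orders of $x$ and $y$, provided $k\ge2$ in the case of free layout.*

*Proof.* If $\Lambda\le2$, the scanning bound suffices. So assume $\Lambda>2$, which implies $k\le N/4$. Consider only the $k$-regular conformations contained in the first $\lceil N/4\rceil\le N/2$ rows. There are at least $(N/4k)^h$ of them.

We may assume that each track of a vector lists its elements by increasing index. Then the cells of the first $\lceil N/4\rceil$ results are determined by naming a track for each, which can be done in at most $(2N/B)^{N/2}$ ways. Likewise, there are at most $(2N/B)^N$ orders of $x$. The argument for column major layout does not use the order of $x$.

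Repeating the counts therefore adds at most $2h+\alpha N\log(2N/B)$ to the right sides of (6) and (7), with $\alpha=1/2$ and $\alpha=3/2$ respectively. In both layouts,
$$\log(2N/B)\le\Lambda+\log(2kM/B).$$
The scanning bound gives $h+N\log(2kM/B)=O(\ell\beta)$. Hence $(k-\alpha)N\Lambda=O(\ell D)$, and in both cases $k-\alpha\ge k/4$. □

So far the coefficients have been inputs. We now let the program depend on their values, so that its only input is $x$. Such a program never has to read the matrix, and it may share partial sums between rows.

**Theorem 12.** *Let $\mathbb S$ be a commutative semiring that is not a ring, let $0<\varepsilon<1$, and let $k\le N^{1-\varepsilon}$. There is a $k$-regular conformation with the following property. If $A$ has this conformation and all its coefficients are units of $\mathbb S$, for instance all equal to $1$, then every program computing $x\mapsto Ax$ needs $\Omega(\varepsilon^2h\Lambda/D)$ I/Os, where $\Lambda$ has its free-layout value.*

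*Proof.* A homomorphism to $\mathbb B$ sends units to $1$. As in Lemma 1, we obtain a Boolean program computing $y_i=\bigvee x_j$, where $j$ ranges over the columns that have an entry in row $i$.

Let $\sigma=\lceil2/\varepsilon\rceil$. In a uniformly random $k$-regular conformation, the expected number of full $\sigma\times\sigma$ submatrices is at most
$$\frac{N^{2\sigma}}{(\sigma!)^2}\left(\frac kN\right)^{\sigma^2}\le\frac12 .$$
So at least $\frac12(N/k)^h$ regular conformations have no such submatrix. Suppose that each of them has a Boolean program as above with $\ell$ I/Os.

Let $v_j$ be the $j$th unit vector. Let $u_i$ be $0$ on the columns with an entry in row $i$, and $1$ elsewhere. For each entry $(i,j)$, Lemma 7 gives a path from $x_j$ to $y_i$ whose wires separate $(v_j,u_i)$.

If a wire lies on the paths of $(i,j)$ and $(i',j')$, then $v_j\not\le u_{i'}$, so $(i',j)$ is an entry. A wire on the paths of $\sigma$ independent pairs would thus give a full $\sigma\times\sigma$ submatrix. Each of our conformations therefore yields a different $(\sigma-1)$-routable set.

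Lemma 8 gives $h\Lambda\le1+O(\sigma^2\ell D)$. Since $\ell\ge1$, the theorem follows. □

Combining Theorems 3, 6, 9 and 10 gives our main result.

**Theorem 13.** *Let $\mathbb S$ be a commutative semiring, let $4B\le M\le N$ and $1\le k\le N$, and consider column major or free layout.*

1. *If $\mathbb S$ is not a ring, the complexity of SpMV over $\mathbb S$ is*
$$\Theta\left(\frac{kN}B+\frac{kN\,\Lambda}{\log N+B\log(M/B)}\right),$$
*with absolute constants. Under (3) it is $(2+o(1))\,\frac{kN}{B}\cdot\frac{\Lambda}{\log(M/B)}$.*

2. *If $\mathbb S$ is a ring, the first formula fails. For $M=4B=\sqrt N$ and $k\le N^{1/3}$, it evaluates to $\Theta(\frac{kN}B\log N)$, whereas $O(\frac{kN}B\log^{1-\delta}N)$ I/Os suffice, for an absolute constant $\delta>0$.*

## References

[1] A. Aggarwal and J. S. Vitter. The input/output complexity of sorting and related problems. *Comm. ACM*, 31(9):1116–1127, 1988.

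[2] V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradžev. On economical construction of the transitive closure of a directed graph. *Soviet Math. Dokl.*, 11, 1970.

[3] M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. Technical Report 523, ETH Zurich, 2006.

[4] M. A. Bender, G. S. Brodal, R. Fagerberg, R. Jacob, and E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. *Theory Comput. Syst.*, 47(4):934–962, 2010.

[5] J. Borger and D. Grinberg. Boolean Witt vectors and an integral Edrei–Thoma theorem. *Selecta Math.*, 22(2):595–629, 2016.

[6] A. Farhadi, M. Hajiaghayi, K. G. Larsen, and E. Shi. Lower bounds for external memory integer sorting via network coding. In *Proc. STOC*, 2019. arXiv:1811.01313.

[7] P. Frankl and R. M. Wilson. Intersection theorems with geometric consequences. *Combinatorica*, 1, 1981.

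[8] G. Greiner and R. Jacob. Evaluating non-square sparse bilinear forms on multiple vector pairs in the I/O-model. In *Proc. MFCS*, 2010.

[9] G. Greiner and R. Jacob. The efficiency of MapReduce in parallel external memory. arXiv:1112.3765, 2011.

[10] J.-W. Hong and H. T. Kung. I/O complexity: The red-blue pebble game. In *Proc. STOC*, pages 326–333, 1981.

[11] D. A. Hutchinson, P. Sanders, and J. S. Vitter. Duality between prefetching and queued writing with parallel disks. *SIAM J. Comput.*, 34(6), 2005.

[12] M. Karchmer and A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 3(2), 1990.

[13] B. Li, Z. Li, and S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079, 2026.

[14] K. Mehlhorn. Some remarks on Boolean sums. *Acta Informatica*, 12, 1979.

[15] OpenAI. Preprint on integer multiplication on multitape Turing machines, 2026. Cited and described as [Ope26a] in [13].

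[16] M. S. Paterson. Complexity of monotone networks for Boolean matrix product. *Theoret. Comput. Sci.*, 1, 1975.

## A Technical Lemmas

The first lemma is known; see, for example, [5]. We include a proof for completeness.

**Lemma 14.** *Every commutative semiring $\mathbb S$ that is not a ring has a homomorphism to $\mathbb B$.*

*Proof.* Call an ideal $P$ closed if $a+b\in P$ implies $a\in P$. The additively invertible elements form a closed ideal that does not contain $1$. By Zorn's lemma, there is a closed ideal $P$ that is maximal among those not containing $1$.

Let $a\notin P$. The elements $u$ satisfying $u+c=z+sa$ for some $c,s\in\mathbb S$ and $z\in P$ form a closed ideal that contains $P$ and $a$. By maximality it contains $1$, so $1+c=z+sa$ for some such $c,s,z$.

If also $b\notin P$, we likewise have $1+c'=z'+s'b$. Multiplying the two equations gives $1+c''=z''+ss'ab$ with $z''\in P$. So $ab\in P$ would imply $1\in P$.

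Hence a product lies outside $P$ exactly when both factors do. Since $P$ is a closed ideal, a sum lies outside $P$ exactly when at least one summand does. The indicator function of $\mathbb S\setminus P$ is the required homomorphism. □

The next construction is a variant of the circuits in [13, 15]. From them we take the projection labels, the auxiliary registers that carry values of their own, the temporary registers, and the exchange of two registers in stages along tensor factors. The integer matrices used below are intersection matrices of Frankl–Wilson type [7]. We choose them so that the only division is by $p$.

**Lemma 15.** *Let $p\in\{2,3\}$ and $n=1024$. For some $Q$, there is a labelled computation that transports $Q$ values at cost less than $Qn$.*

*Proof.* Let $d=32$, so that $n=d^2$. The indices $i,j$ range over the $K=\binom d{p+1}$ subsets of $\{1,\dots,d\}$ of size $p+1$.

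*The matrices.* Let $\chi_i\in\mathbb F_p^d$ be the indicator vector of $i$, and put $\pi_i=\chi_i\chi_i^{\mathsf T}$. Since $p+1\equiv1\pmod p$, the matrix $\pi_i$ is a projection of rank one. If $|i\cap j|\in\{0,p\}$, then $\pi_i\pi_j=\pi_j\pi_i=0$.

Put $f(t)=\sum_{a=0}^{p-1}(-1)^{p-1-a}\binom ta$. Thus $f(t)=t-1$ for $p=2$, and $f(t)=(t-1)(t-2)/2$ for $p=3$. In both cases $f(p+1)=p$, and $f(t)=0$ for $0<t<p$.

The integer matrix with entries $f(|i\cap j|)$ therefore equals $pI+C$, where $C$ has zero diagonal and $C_{ij}\neq0$ only if $|i\cap j|\in\{0,p\}$. The number $\binom{|i\cap j|}{a}$ counts the common $a$-subsets of $i$ and $j$. Hence
$$pI+C=UV$$
for integer matrices $U,V$ with inner dimension $\rho=\sum_{a<p}\binom da$.

For $p=2$ we have $K=4960$ and $2\rho d=2112$. For $p=3$ we have $K=35960$ and $2\rho d=33856$. In both cases
$$K>2\rho d. \tag{8}$$

*An addition routine.* This routine uses $d\times d$ labels. Register $X_i$ starts at label $\pi_i$, and register $Y_i$ starts at label $0$. For each pair with $C_{ij}\ne0$, an auxiliary register $Z_{ij}$ with an arbitrary value starts at label $0$.

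1. Add $\frac1p\sum_jC_{ij}Z_{ij}$ to each $Y_i$.
2. Move each $Z_{ij}$ to $\pi_j$, and add $X_j$ to it.
3. Move each $X_j$ to $I$. Compute $VX$ there in $\rho$ temporary registers, and move these to $0$. Add $\frac1pUVX$ to $Y$, and discard the temporary registers.
4. Move $Y_i$ and all $Z_{ij}$ to $I-\pi_i$. Subtract $\frac1p\sum_jC_{ij}Z_{ij}$ from $Y_i$.
5. Move each $Z_{ij}$ to $I$, and subtract $X_j$ from it.

Every addition is between registers with equal labels. The routine adds $\frac1p(UV-C)X=X$ to $Y$, and it leaves the values of $X$ and $Z$ unchanged.

Register $X_i$ ends at $I$ and register $Y_i$ ends at $I-\pi_i$, at cost $d-1$ each. Whenever $C_{ij}\ne0$, the matrix $\pi_i+\pi_j$ is a projection of rank two. So each $Z_{ij}$ goes from $0$ to $I$ at cost $1+(d-2)+1=d$. The temporary registers cost $\rho d$ in total.

*The computation.* We now use $n\times n$ labels. For each of the $K^2$ pairs $(i,j)$, put $\Pi_{ij}=\pi_i\otimes\pi_j$. Register $X_{ij}$ starts at $\Pi_{ij}$ and register $Y_{ij}$ starts at $0$. We follow their values, initially $(x,y)$. Every call of the routine has its own auxiliary registers.

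(a) For each $j$, run the routine on $(X_{ij},Y_{ij})_i$, replacing every label $G$ by $G\otimes\pi_j$. This substitution preserves costs. The values become $(x,x+y)$, at labels $I\otimes\pi_j$ and $(I-\pi_i)\otimes\pi_j$.

(b) These two labels differ by $\Pi_{ij}$. Move a temporary copy of $Y_{ij}$ to the label of $X_{ij}$, at cost $1$, and subtract it from $X_{ij}$. The values become $(-y,x+y)$.

(c) Add $(I-\pi_i)\otimes(I-\pi_j)$ to both labels, at cost $(d-1)^2$ each. The labels become $(I-\pi_i)\otimes I+\Pi_{ij}$ and $(I-\pi_i)\otimes I$.

(d) For each $i$, run the routine on $(X_{ij},Y_{ij})_j$, replacing every label $G$ by $(I-\pi_i)\otimes I+\pi_i\otimes G$. This substitution also preserves costs. The values become $(-y,x)$, at labels $I$ and $I-\Pi_{ij}$. Negate $X_{ij}$.

(e) The label of each auxiliary register has changed by $I\otimes\pi_j$ or by $\pi_i\otimes I$, which is a projection of rank $d$. Move the register once more, at cost $n-d$, so that its total change is $I$.

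Let $Q$ be $2K^2$ plus the number of auxiliary registers. Each value $y$ and each auxiliary value has changed its label by $I$. Each value $x$ has changed its label by $I-2\Pi_{ij}$, which is its own inverse. So the computation transports $Q$ values.

Each auxiliary register costs $n$. Each pair $(X_{ij},Y_{ij})$ costs
$$2\big(2(d-1)+(d-1)^2\big)+1=2n-1 .$$
The temporary registers of the $2K$ calls of the routine cost $2K\rho d$. The total is $Qn-K^2+2K\rho d$, which is less than $Qn$ by (8). □
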